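# New hard-edge statistics of chiral random matrices in a pure-gauge chiral field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanazawa and Wettig assigned chiral Gaussian ensembles of classes AI† and AII† to the two-color Dirac operator in a chiral U(1) field, and tested the assignment in the bulk. We show that symmetry alone cannot carry it to the origin. We couple the chiral GOE, GUE and GSE ($\beta=1,2,4$, zero topological charge) to a pure-gauge chiral field whose phases average out. The resulting matrices have exactly the symmetries of the standard non-Hermitian ensembles. We construct their microscopic limit and prove that it has an eigenvalue within $r$ of zero with probability $\sim C_\beta r^\beta$ as $r\to0$. In class AI† the power is thus $r$ instead of $r^2$. In class AII† the coefficient of $r^4$ is at least six times smaller than the standard one at equal variance. For $\beta=2$ we obtain the joint law of all eigenvalue moduli. We also prove an inequality for the staggered operator. If the ordinary adjoint operator obeys the chiral GOE, this inequality excludes the standard AI† law at the origin for random pure-gauge fields.

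## I. Introduction

Random matrix theory (RMT) predicts spectral fluctuations from very little input. For the ordinary Dirac operator in a chirally broken phase, symmetry, topology and flavor content fix the law of the lowest eigenvalues up to a scale [1]. Non-Hermitian matrices fall into 38 symmetry classes [2], which show three kinds of bulk correlations: Ginibre, AI† and AII† [3]. Kanazawa and Wettig [4] found the last two in SU(2) gauge theory with a chiral U(1) field or an imaginary chiral chemical potential. They proposed two chiral Gaussian ensembles for these operators and left the vicinity of the origin for later study.

That region, the hard edge, has since been studied numerically in the nonstandard classes [5,6]. In particular, Ref. [6] attaches universal hard-edge statistics to each symmetry class. For the two ensembles of [4] it finds that the number of eigenvalues within a small distance $r$ of zero grows like $r^2$ and $r^4$. The chiral complex Ginibre ensemble was solved in [7]. A recent duality that gives hard-edge densities of other standard ensembles is reviewed in [8].

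Does the symmetry class of an operator with a chiral field determine its hard edge? If not, what takes the place of the standard law? We study these questions for pure-gauge chiral fields. They include the constant fields that probe modulated condensates in [4, App. A], when the wave vector fits into the box. All matrix models below are quenched and have zero topological charge. Our results are the following.

1. We couple the three Hermitian chiral ensembles to a pure-gauge field whose phases average out, in the sense of Eq. (5). We show that this produces no symmetry beyond the standard ones.
2. We prove that the microscopic limit exists and is the same for all such fields.
3. We compute the probability of a very small eigenvalue in this limit.
4. For complex representations we determine the law of all eigenvalue moduli.
5. We prove a lower bound on the probability of a small eigenvalue of the lattice operator in a random pure-gauge field.

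The table gives the leading term, as $r\to0$, of the limiting probability of an eigenvalue in $|\lambda|\le r$. The matrix elements have the same variance in both columns.

| Chiral class | Standard ensemble | Pure-gauge ensemble |
|---|---|---|
| AI† | $\frac\pi2r^2$ | $\sqrt2\,\Gamma(5/4)^2\,r$ |
| complex Ginibre | $4r^4\log(1/r)$ | $\frac\pi4r^2$ |
| AII† | at least $2r^4$ | $\frac13r^4$ |

In the first two rows no change of scale can reconcile the columns. In the third row we prove a difference only at equal variance. The standard column serves for comparison: its middle entry is known [7], and we derive the other two.

Unusual statistics at the origin are known for products of independent matrices [9]. In our examples the chiral block simply has independent centered Gaussian entries of equal variance. The closest exact results are those of Kieburg and Kösters [10], who relate eigenvalues to singular values for bi-unitarily invariant matrices. We use their framework for $\beta=2$. Proving convergence through the coefficients of the reversed characteristic polynomial follows Bordenave, Chafaï and García-Zelada [11].

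Section II explains what is special about pure-gauge fields. Section III defines the ensembles and states the RMT results. Section IV treats the lattice operator, and Sec. V concludes. The longer proofs are in four appendices.

## II. The Dirac operator in a pure-gauge chiral field

On a four-dimensional torus consider
$$D=\gamma_\nu(\partial_\nu-iA_\nu-i\gamma_5B_\nu),$$
and let $D_0$ be the anti-Hermitian operator with $B_\nu=0$. If $B_\nu=\partial_\nu\alpha$ with $e^{i\alpha}$ periodic, then $\{\gamma_\nu,\gamma_5\}=0$ gives
$$D=\Phi D_0\Phi,\qquad \Phi=e^{-i\gamma_5\alpha}.\tag{1}$$
The choice $\alpha=qx_4$ with $q\in2\pi\mathbb Z/L_4$ is an imaginary chiral chemical potential $\mu_5=iq$ at a bosonic Matsubara frequency.

The staggered operator $D(\theta)$ of [4] has the same property. Both hopping terms on a link carry the factor $\theta_\mu(x)=e^{i\varepsilon(x)\varphi_\mu(x)}$, where $\varepsilon(x)$ is the parity of the site. For $\varphi_\mu(x)=\alpha(x+\mu)-\alpha(x)$ this gives
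$$D(\theta)=\Phi D_0\Phi,\qquad \Phi(x)=e^{-i\varepsilon(x)\alpha(x)}.\tag{2}$$

These are not similarity transformations, so they change the eigenvalues, as is familiar from the theory of anomalies [12]. They do preserve the singular values. The antiunitary symmetry of $D_0$ therefore still controls how often $D$ is nearly singular, although it is no longer a symmetry of $D$.

## III. Chiral random matrix theory with a pure-gauge field

### A. Definition of ensembles

Let $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$. A standard Gaussian in $\mathbb F$ has $\beta$ independent real components of variance $1/\beta$. Quaternions are represented by complex $2\times2$ matrices, on which complex phases act as scalars. Kramers pairs are counted once. Accordingly, $\operatorname{Det}(1-zY)$ is the determinant for $\beta=1,2$, and its polynomial square root with constant term 1 for $\beta=4$.

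We replace $iD_0$ by its usual matrix model and keep the chiral field exactly:
$$\mathcal D=\Phi\begin{pmatrix}0&W\\W^\dagger&0\end{pmatrix}\Phi,\qquad \Phi^{-2}=\begin{pmatrix}a&0\\0&b\end{pmatrix}.\tag{3}$$
Here $W$ is an $n\times n$ matrix of independent standard Gaussians in $\mathbb F$, and $\Phi$ is diagonal and unitary. With this normalization the microscopic scale is $\lambda=O(1)$. The case $\beta=1$ models fundamental SU(2) quarks in the continuum and adjoint staggered quarks. The representations are exchanged for $\beta=4$, and $\beta=2$ models three-color QCD.

For $\beta=1,2,4$ the matrix (3) has the respective form
$$\begin{pmatrix}0&X\\X^{\mathsf T}&0\end{pmatrix},\qquad \begin{pmatrix}0&X\\X'&0\end{pmatrix},\qquad \begin{pmatrix}0&X\\\sigma_2X^{\mathsf T}\sigma_2&0\end{pmatrix}.\tag{4}$$
In the *standard ensembles*, the complex entries of $X$ and $X'$ are independent rotation-invariant Gaussians with the same variance as in (3). This variance is $1$ for $\beta=1,2$ and $1/2$ for $\beta=4$. The first and third ensembles are those of [4].

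We assume that the phases average out:
$$\sum_ja_j,\ \sum_jb_j=o(\sqrt n),\qquad \sum_ja_j^2,\ \sum_jb_j^2=o(n).\tag{5}$$
For the phases (2) with $\alpha=qx_4$ and $e^{4iq}\ne1$, all four sums vanish.

For large $n$ the ensemble (3) has exactly the symmetries of the corresponding standard ensemble. To see this, recall that a symmetry is a relation $\mathcal D=c\,U\mathcal D^\sharp U^\dagger$ with a fixed unitary $U$ and a fixed phase $c$.

If $\sharp$ is the identity or transposition, the relation is complex linear. It therefore extends to the complex span of the matrices (3), which is the whole space (4).

If $\sharp$ is complex or Hermitian conjugation, the relation confines
$$\operatorname{Tr}\mathcal D^2\propto\sum_{jk}\frac{|W_{jk}|^2}{a_jb_k}$$
to a line through the origin. Then all $a_j^2$ are equal, contrary to (5).

### B. Microscopic limit

We allow a more general $W=UsU'^\dagger$. Here $U,U'$ are Haar unitaries over $\mathbb F$, $s=\operatorname{diag}(s_1\le\dots\le s_n)$ is positive, and the three factors are independent. Set
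$$x_j=ns_j^2,\qquad M(x)=\Big(\sum_jx_j^{-2/3}\Big)^{3/2}.$$
We call the singular values *regular* if $M(x)$ is tight and, for every $m$, $(x_1,\dots,x_m)$ converges in law to a vector with finite positive entries. Gaussian matrices have this property (App. B).

Let $H_1,\dots,H_4$ be independent infinite Gaussian Hermitian matrices over $\mathbb F$, with standard off-diagonal entries and diagonal variance $2/\beta$. Take them independent of the limiting sequence $x$, and put
$$\mathsf A=\frac{H_1+iH_2}{\sqrt2},\qquad \mathsf B=\frac{H_3+iH_4}{\sqrt2},\qquad T=\operatorname{diag}(x_j^{-1/2}).$$
Truncating each of these to its upper left $m\times m$ corner, define
$$F_m(z)=\operatorname{Det}(1-z\,T\mathsf BT\mathsf A).\tag{6}$$

**Theorem 1.** *Assume (5) and regular singular values, and let $\pm\lambda_1,\dots,\pm\lambda_n$ be the eigenvalues of (3). Then $F_m$ converges in probability to a random entire function $F$, and*
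$$f_n(z)=\prod_{j=1}^n\big(1-z/\lambda_j^2\big)\longrightarrow F(z)$$
*in law. Both limits are locally uniform. In particular, the point process $\{\lambda_j^2\}$ converges to the zeros of $F$. The same holds for random phases that are independent of $W$ and satisfy (5) in probability.*

The proof is in App. A. The limit has two ingredients. The matrices $\mathsf A,\mathsf B$ reflect the transposition symmetry. The sequence $x$ is a separate input, which that symmetry does not fix.

### C. Smallest eigenvalue

Let $P(r)$ be the distribution function of the limit law of $|\lambda|_{\min}=\min_j|\lambda_j|$.

**Theorem 2.** *(i) For the Gaussian ensembles (3) with phases satisfying (5),*
$$P(r)\sim\frac{(\beta/2)^{\beta/2-1}\,\Gamma(1+\beta/4)^2}{\Gamma(\beta)}\;r^\beta\qquad(r\to0).\tag{7}$$

*(ii) For the standard AI† ensemble the limit law exists, and $P(r)\sim\frac\pi2r^2$.*

*(iii) For the standard AII† ensemble,*
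$$\liminf_{r\to0}\,\liminf_{n\to\infty}\,r^{-4}\,\mathbb P(|\lambda|_{\min}\le r)\ge2.$$

The proof is in App. C. In (i) and (ii), a very small eigenvalue comes from a single small singular value, through $\lambda^2\approx x_1/(\mathsf A_{11}\mathsf B_{11})$. Both AI† ensembles are described by (6) with complex symmetric $\mathsf A,\mathsf B$. The standard one takes $x$ from the chiral GUE, and the pure-gauge one takes it from the chiral GOE. By (7), the latter cannot have a bounded eigenvalue density near the origin.

### D. Exact solution for complex representations

Let $E_{jk}$, $j,k\ge0$, be independent exponential variables of mean one, and define
$$g_k=\lim_{n\to\infty}n\exp\Big(-\sum_{j<n}\frac{E_{jk}}{j+k+1}\Big),\qquad g_k'=\lim_{n\to\infty}n\exp\Big(-\sum_{j<n}\frac{E_{kj}}{j+k+1}\Big).\tag{8}$$

**Theorem 3.** *Let $\beta=2$, with Gaussian $W$ and phases satisfying (5). In the microscopic limit, the numbers $|\lambda|^4$, one for each pair $\pm\lambda$, are distributed as the set $\{g_kg_k':k\ge0\}$. The mean number of pairs in $|\lambda|\le r$ is*
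$$\mathcal N(r)=\frac{w^2}{2}\big[I_0K_0+I_1K_1\big](w)+\frac w4\Big[I_0(w)\int_w^\infty\!K_0(t)\,dt-K_0(w)\int_0^w\!I_0(t)\,dt\Big],\tag{9}$$
*where $w=2r^2$ and $I_\nu,K_\nu$ are modified Bessel functions.*

The proof is in App. D. The first term of (9) is the result for the chiral complex Ginibre ensemble [7]. One would obtain it by building $g$ and $g'$ from two independent arrays. Here they come from one array and its transpose, which produces the second term. That term dominates at small $r$, where it behaves as $\pi r^2/4$. This checks (7) by a separate calculation.

## IV. Lattice Dirac operator

Let $D_0$ be the staggered operator on $V\ge16$ sites, in any representation and any fixed gauge field. Let $s_{\min}$ be the smallest modulus of its eigenvalues. We now take the angles $\alpha(x)$ in (2) to be independent and uniform.

**Theorem 4.** *With probability at least $1/16$, the operator $D(\theta)$ has an eigenvalue with $|\lambda|\le6\sqrt V\,s_{\min}$.*

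*Proof.* We may assume $s_{\min}>0$. For $\zeta\in\mathbb C^V$ let $\varrho(\zeta)$ be the spectral radius of $\operatorname{diag}(\zeta)D_0^{-1}$. Then $1/|\lambda|_{\min}=\varrho(\Phi^{-2})$, and $\Phi^{-2}$ is uniform on the torus $|\zeta_x|=1$. Since $D_0$ is normal, $\varrho(1,\dots,1)=1/s_{\min}$.

The function $\varrho$ is homogeneous of degree one and subharmonic in each variable [13]. On the torus it therefore satisfies $t\varrho\le\mathcal P_t\varrho$, where $\mathcal P_t$ is convolution with the product Poisson kernel of radius $t<1$. This kernel has $L^2$ norm $[(1+t^2)/(1-t^2)]^{V/2}$. Taking $\zeta=(1,\dots,1)$ and $t^2=1/(V+1)$, the Cauchy–Schwarz inequality gives
$$\|\varrho\|_2\ge\frac1{e\sqrt{V+1}\,s_{\min}}.$$

Weissler's inequality [14] states that $\|\mathcal P_th\|_4\le\|h\|_2$ on the circle for $t=1/\sqrt3$, and it tensorizes. Hence $\|\varrho\|_4\le\sqrt3\,\|\varrho\|_2$. The Paley–Zygmund inequality for $\varrho^2$ yields
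$$\mathbb P\big(\varrho\ge\tfrac12\|\varrho\|_2\big)\ge\tfrac9{16}\cdot\tfrac19=\tfrac1{16}.$$
Finally, $2e\sqrt{V+1}\le6\sqrt V$. ∎

Averaging over any ensemble of gauge fields independent of $\alpha$, we obtain
$$\mathbb P\big(\sqrt V|\lambda|_{\min}\le r\big)\ge\tfrac1{16}\,\mathbb P\big(Vs_{\min}\le r/6\big).\tag{10}$$

Suppose that for adjoint staggered quarks $Vs_{\min}$ converges, up to a constant scale, to the chiral GOE law at zero topological charge. This is the usual expectation and is supported by simulations [15], but it is an assumption here. That law has positive density at zero (App. B). The lower limit of the left side of (10) is then at least $cr$ for small $r$. By Theorem 2(ii), $\sqrt V|\lambda|_{\min}$ cannot converge to any constant rescaling of the standard AI† law.

## V. Conclusions and outlook

The symmetry argument of [4] does not determine the statistics of the near-zero eigenvalues. Coupling the Hermitian chiral ensembles to a pure-gauge field satisfying (5) gives the standard non-Hermitian symmetry classes with different microscopic limits. For $\beta=1,2$ even the power law at the origin changes. None of this conflicts with the bulk results of [4].

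We have not proved that a gauge theory converges to the ensembles (3). The lattice consequence in Sec. IV is conditional and concerns random pure-gauge fields. A simulation with a constant field could test (7) and (9) directly. It also remains to find the analogue of (9) for $\beta=1,4$, and to decide whether the two $\beta=4$ laws differ after every rescaling.

## Appendix A: Proof of the microscopic limit

Throughout the appendices, $C$ denotes constants that depend at most on $\beta$, and $e_k$ is the elementary symmetric polynomial. We use Gaussian hypercontractivity: a polynomial $Q$ of degree $d$ in Gaussian variables satisfies $\|Q\|_4\le3^{d/2}\|Q\|_2$, and hence $\|Q\|_2\le3^d\|Q\|_1$.

For a square matrix $Z$ over $\mathbb F$, let $d(Z)$ be the product of its squared singular values. It is multiplicative, and for $k\times k$ matrices it is a polynomial of degree $2k$ in the real components. With $G=W^{-1}=\sqrt n\,U'TU^\dagger$ we have
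$$f_n(z)=\operatorname{Det}(1-zG^\dagger bGa)=\sum_k(-z)^kc_k(T),\qquad c_k(T)=\sum_{|I|=|J|=k}b_Ia_J\,d(G_{IJ}),\tag{A1}$$
where $a_J=\prod_{j\in J}a_j$. This is the Cauchy–Binet formula, or its Pfaffian version for $\beta=4$. Until the last step we keep $T$ and the phases fixed, with $|\sum a_j|,|\sum b_j|\le\sqrt n$. We allow $T$ to have zero entries.

**Cancellation of phases.** Let $\xi_{IJ}$ be a random array indexed by $k$-subsets, whose law is invariant under separate permutations of row and column labels. We claim that
$$\Big\|\sum_{I,J}b_Ia_J\xi_{IJ}\Big\|_2\le(Cn/k)^k\,\|\xi_{I_0I_0}\|_2,\qquad I_0=\{1,\dots,k\}.\tag{A2}$$

The moment $\mathbb E\,\xi_{IJ}\bar\xi_{I'J'}$ depends only on $|I\cap I'|$ and $|J\cap J'|$, and its modulus is at most $\|\xi_{I_0I_0}\|_2^2$. The sum of $a_J\bar a_{J'}$ over pairs with $|J\cap J'|=j$ is the coefficient of $u^j(vv')^{k-j}$ in
$$\prod_{i=1}^n(1+u+va_i+v'\bar a_i).$$
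Take $|u|=k/n$ and $|v|=|v'|=\sqrt{k/n}$. Since $|1+y|\le e^{\operatorname{Re}y+|y|^2/2}$, the product has modulus at most $e^{k+2\sqrt k+9k/2}\le e^{8k}$. Cauchy's estimate bounds the coefficient by $(e^8n/k)^k$. The same holds for $b$. Summing over the $(k+1)^2$ pairs of intersection sizes proves (A2).

**Bounds on the coefficients.** We have $G_{I_0I_0}=\sqrt n\,Q'^\dagger TQ$ with independent uniform $n\times k$ isometries $Q,Q'$. Realize them through the polar decompositions $\Xi=QR$ and $\Xi'=Q'R'$ of standard Gaussian matrices. Then
$$\delta_k(T):=d(\Xi'^\dagger T\Xi)=d(R)\,d(R')\,d(Q'^\dagger TQ).$$
The four factors $Q,R,Q',R'$ are independent, and $\mathbb E\,d(R)=n!/(n-k)!\ge(n/e)^k$. Applying (A2) to a difference of two arrays gives, for any two diagonal matrices $T,\tilde T$,
$$\|c_k(T)-c_k(\tilde T)\|_2\le(C/k)^k\,\|\delta_k(T)-\delta_k(\tilde T)\|_2.\tag{A3}$$

Integrating over $\Xi'$ and then over $\Xi$ gives $\mathbb E\,\delta_k(T)=k!^2e_k(1/x)$. Moreover,
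$$e_k(1/x)\le e_k(x^{-2/3})^{3/2}\le M^k/k!^{3/2}.\tag{A4}$$
Since $\delta_k\ge0$, hypercontractivity and (A3) with $\tilde T=0$ yield
$$\|c_k(T)\|_2\le(CM)^k/\sqrt{k!}.\tag{A5}$$

Let $T_m$ be $T$ with all entries after the $m$th set to zero. The entries of $\Xi'^\dagger T\Xi$ are linear in $T$ and have $L^p$ norm at most $C_p(\operatorname{Tr}T^2)^{1/2}$. Also $\sum_j1/x_j\le M$. Hölder's inequality and (A3) therefore give
$$\|c_k(T)-c_k(T_m)\|_2\le C_kM^{k-1/2}\Big(\sum_{j>m}x_j^{-1}\Big)^{1/2}.\tag{A6}$$
Since $x_j^{-1}\le Mj^{-3/2}$, the last sum is at most $2M/\sqrt m$.

**Convergence.** The polynomial $f_{n,m}(z)=\sum_k(-z)^kc_k(T_m)$ has the form (6), with $\mathsf A,\mathsf B$ replaced by the $m\times m$ corners of $\sqrt n\,U^\dagger aU$ and $\sqrt n\,U'^\dagger bU'$.

Write the first $m$ columns of $U$ as $\Xi(\Xi^\dagger\Xi)^{-1/2}$, where $\Xi$ has independent Gaussian rows $\xi_j$. Since $\Xi^\dagger\Xi/n\to1$, the first corner has the same limit as $n^{-1/2}\sum_ja_j\xi_j^\dagger\xi_j$. By (5) its mean tends to zero. Also by (5), the averages of $(\operatorname{Re}a_j)^2$, $(\operatorname{Im}a_j)^2$ and $\operatorname{Re}a_j\operatorname{Im}a_j$ tend to $\frac12$, $\frac12$ and $0$. The matrix $\xi_j^\dagger\xi_j$ has the covariance of $H_1$, so Lindeberg's theorem gives the limit $\mathsf A$. The second corner is independent of the first and is treated in the same way. Hence $f_{n,m}\to F_m$ in law.

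By Fatou's lemma, (A5) and (A6) pass to the coefficients of the $F_m$ and to their differences. Thus, whenever $M(x)<\infty$, the $F_m$ are Cauchy in mean square for the supremum norm on every disk. Their limit $F$ again obeys (A5) and (A6).

Now let $x$ be random. Tightness implies $M<\infty$ almost surely in the limit. Together with (A5) and (A6), it also implies that $f_n-f_{n,m}\to0$ in probability as $m\to\infty$, uniformly in large $n$. Hence $f_n\to F$ in law. Since $F(0)=1$, Hurwitz's theorem gives convergence of the zeros. For random phases, condition on them along subsequences on which (5) holds almost surely. ∎

## Appendix B: Singular values of Gaussian matrices

Let $x$ belong to an $n\times n$ standard Gaussian matrix over $\mathbb F$. Let $y_1\le y_2\le\dots$ be $n$ times the squared singular values of an $(n+1)\times(n-1)$ one. Any fixed number of the smallest $x_j$, or of the smallest $y_j$, converge jointly in law to positive limits [16]. We need three estimates, uniform in $n$.

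(a) $\mathbb P(x_1\le\tau)\le C\tau^{\beta/2}$ for all $\tau>0$.

(b) $\mathbb E\,M(x_3,x_4,\dots)^\beta\le C$ and $\mathbb E\,M(y)^\beta\le C$.

(c) On $\{x_1\le\tau\}$, the law of $(x_1;x_2,x_3,\dots)$ differs from $\kappa_n\,d(x_1^{\beta/2})\otimes\mathrm{law}(y)$ by at most $C\tau^{1+\beta/2}$ in total variation, where
$$\kappa_n\to\kappa(\beta)=(\beta/2)^{\beta-1}/\Gamma(\beta).$$

All three pass to the limit $n\to\infty$ by lower semicontinuity. Estimates (a) and (b) imply regularity.

To prove (b), delete $m\ge2$ columns of $W$ and call the result $W_m$. Interlacing gives
$$\sum_{j>m}s_j^{-2}\le\sum_i\big[(W_m^\dagger W_m)^{-1}\big]_{ii}=\sum_ih_i^{-2},$$
where $h_i$ is the distance from column $i$ of $W_m$ to the span of its other columns. The variable $\beta h_i^2$ is $\chi^2$ with $\beta(m+1)$ degrees of freedom. Hence $\|\sum_{j>m}x_j^{-1}\|_\beta\le C/m$.

By Hölder's inequality, $\sum_{m<j\le2m}x_j^{-2/3}$ then has $L^{3\beta/2}$ norm at most $Cm^{-1/3}$. Summing over $m=2,4,8,\dots$ proves the first part of (b). For $y$ the number of degrees of freedom is $\beta(m+3)$, so the argument also covers $m=0,1$. For $\beta=2$ and $m=0$ it gives the exact value
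$$\mathbb E\sum_jy_j^{-1}=\frac{n-1}{2n}.\tag{B1}$$

Next put $\gamma=\beta/2$. The density of $x$ is proportional to $|\Delta(x)|^\beta\prod_jx_j^{\gamma-1}e^{-\gamma x_j/n}$, where $\Delta$ is the Vandermonde determinant. Separating $x_1=t$ writes this law as
$$\kappa_n\,d(t^\gamma)\;e^{-\gamma t/n}\prod_j(1-t/y_j)_+^\beta\;\mathrm{law}(dy),\qquad \kappa_n=\frac{\Gamma(n\gamma+\gamma)}{\gamma\,\Gamma(2\gamma)\,\Gamma(n\gamma)}\Big(\frac\gamma n\Big)^\gamma.$$
The constant follows from the Laguerre form of Selberg's integral [17]. The weight in the middle is at most 1, which proves (a). It is at least $1-\beta t(1+\sum_jy_j^{-1})$, which together with (b) proves (c). ∎

## Appendix C: Probability of a small eigenvalue

**Parts (i) and (ii).** Let $F$ be built from matrices $\mathsf A,\mathsf B$ of index $\beta$ and from the limiting Gaussian singular values of a possibly different index $\beta'\in\{1,2,4\}$. Let $\mathcal Z_\epsilon$ be the event that $F$ has a zero in $|z|\le\epsilon$. We claim that
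$$\mathbb P(\mathcal Z_\epsilon)\sim\kappa(\beta')\,(2/\beta)^{\beta'/2}\,\Gamma(1+\beta'/4)^2\,\epsilon^{\beta'/2}.\tag{C1}$$

First take $x=(\epsilon t,y_1,y_2,\dots)$ with $t$ and $y$ fixed. Replacing $z$ by $\epsilon z$ amounts to dividing $x$ by $\epsilon$. Thus (A5) and (A6) with $m=1$ show that
$$F(\epsilon z)\to1-z\,\mathsf A_{11}\mathsf B_{11}/t$$
locally uniformly in probability. By (c) and bounded convergence, for fixed $K$,
$$\epsilon^{-\beta'/2}\,\mathbb P(\mathcal Z_\epsilon,\ x_1\le K\epsilon)\to\kappa(\beta')\int_0^K\mathbb P(|\mathsf A_{11}\mathsf B_{11}|>t)\,d(t^{\beta'/2}).$$
As $K\to\infty$, the integral tends to $\mathbb E|\mathsf A_{11}\mathsf B_{11}|^{\beta'/2}$. The two entries are independent complex Gaussians of variance $2/\beta$, which gives the constant in (C1).

It remains to bound the contribution of $x_1>K\epsilon$. The event $\mathcal Z_\epsilon$ requires $\sum_{k\ge1}|c_k|\epsilon^k\ge1$. Given $x$, the coefficient $c_k$ of $F$ is an $L^2$ limit of Gaussian polynomials of degree $2k$, so (A5) also holds in $L^4$. Markov's inequality gives
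$$\mathbb P(\mathcal Z_\epsilon\mid x)\le C\min(1,\epsilon M)^4\le C(\epsilon M)^{\beta'}.$$
We have $M\le C[x_1^{-1}+M(x_3,x_4,\dots)]$. Estimates (a) and (b) then give
$$\mathbb P(\mathcal Z_\epsilon,\ x_1>K\epsilon)\le C(\epsilon/K)^{\beta'/2}+C\epsilon^{\beta'}.$$
This proves (C1). Part (i) is the case $\beta'=\beta$, $\epsilon=r^2$.

For (ii), the singular value decomposition of a complex Gaussian $X$ shows that $(XX^{\mathsf T})^{-1}$ is similar to $s^{-1}\Omega's^{-1}\Omega$. Here $\Omega,\Omega'$ are independent matrices from the circular orthogonal ensemble. Each is a diagonal unitary conjugated by an independent Haar orthogonal matrix. In the circular ensembles, $\operatorname{Tr}\Omega$ and $\operatorname{Tr}\Omega^2$ have bounded second moments [18], so (5) holds in probability. Theorem 1 applies, and (C1) with $\beta=1$, $\beta'=2$ gives $\pi r^2/2$.

**Part (iii).** Now $X$ is a complex $2n\times2n$ matrix. The numbers $x_j=4ns_j^2$ are those of App. B with index 2 and size $2n$. The inverse of $X\sigma_2X^{\mathsf T}\sigma_2$ is similar to $s^{-1}\omega's^{-1}\omega$. Here $\omega,\omega'$ are independent antisymmetric unitaries, with laws invariant under $\omega\to U^{\mathsf T}\omega U$ for unitary $U$. The Pfaffian minor expansion reads
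$$f_n(z)=\sum_kz^kc_k,\qquad c_k=\sum_{|I|=2k}s_I^{-1}\operatorname{Pf}\omega_I\operatorname{Pf}\omega_I'.$$

Invariance under diagonal phases makes the terms orthogonal. Setting $s=1$ and $\omega'=\bar\omega$ in the expansion gives $\sum_{|I|=2k}|\operatorname{Pf}\omega_I|^2=\binom nk$. Therefore
$$\mathbb E|\operatorname{Pf}\omega_I|^2=\binom nk\Big/\binom{2n}{2k}\le(k/n)^k,\qquad \mathbb E\big(|c_k|^2\mid x\big)\le(4k)^{2k}e_{2k}(1/x).$$

Take $x=(\epsilon^2t,y_1,y_2,\dots)$. We have $e_{2k}(1/x)=e_{2k}(1/y)+e_{2k-1}(1/y)/x_1$, and (A4) gives
$$f_n(\epsilon z)=1+\frac{zZ_n}{\sqrt t}+O(\epsilon),\qquad Z_n=4n\sum_{j\ge2}\frac{\omega_{1j}\omega'_{1j}}{\sqrt{y_{j-1}}}.$$
The error is measured by the $L^2$ norm of its supremum over $|z|\le1$. It is uniform in $n$ for $t\ge1/K$ and $M(y)\le K$.

By (b), $\mathbb P(M(y)>K)\le C/K^2$. Rouché's theorem and (c), with $\epsilon=r^2$, show that the lower limit in (iii) is at least
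$$\liminf_n\int_{1/K}^K\mathbb P\big(|Z_n|^2>(1+1/K)\,t\big)\,dt-C/K.\tag{C2}$$

The first rows of $\omega$ and $\omega'$ are independent uniform unit vectors in $\mathbb C^{2n-1}$. By (B1),
$$\mathbb E|Z_n|^2=\frac{16n^2}{(2n-1)^2}\cdot\frac{2n-1}{4n}\to2.$$
Moreover $\mathbb E|Z_n|^4\le C\,\mathbb E(\sum_jy_j^{-1})^2\le C$, so $|Z_n|^2$ is uniformly integrable. Hence (C2) tends to 2 as $K\to\infty$. ∎

## Appendix D: Eigenvalue moduli for $\beta=2$

**A solvable representative.** By Theorem 1 we may choose any phases satisfying (5) and any regular singular values with the Gaussian limit. For $a$ and $b$ we take the eigenvalues of two independent Haar unitaries, which satisfy (5) in probability [18]. We take $s_j^2=nt_j$, where $t\in[0,1]^n$ has density proportional to $\Delta(t)^2$.

This Jacobi ensemble and the square complex Gaussian ensemble both converge at the hard edge to the Bessel process of index zero [17,19]. The scales agree, since
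$$\mathbb P(x_1>\tau)=(1-\tau/n^2)^{n^2}\to e^{-\tau},$$
which is the Gaussian value. Bernstein's bound on Legendre polynomials shows that the one-point density of the $t_j$ is at most $\min\{n^2,\,Cn/\sqrt{t(1-t)}\}$. Thus $\mathbb E\sum_j(n^2t_j)^{-2/3}\le C$, and the singular values are regular.

With these choices, the $\lambda_j^2$ are distributed as the eigenvalues of $Y=Y_1Y_2$. Given $s$, the two factors are independent and bi-unitarily invariant, and both have singular values $s$.

**Reduction to the QR decomposition.** The matrix $Y$ has a density. Indeed, the analytic map from $s$ to the characteristic polynomial of $(sUs)^\dagger sUs$ has generically nonzero Jacobian, as one sees at $U=1$.

By the Schur decomposition [10], the eigenvalue density of $Y$ is proportional to $|\Delta(z)|^2h(|z_1|,\dots,|z_n|)$. The symmetric function $h$ is the integral of the matrix density over triangular matrices with the given diagonal. Averaging over the angles replaces $|\Delta|^2$ by the permanent of $[|z_j|^{2k}]$.

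Label the diagonal entries in the QR decomposition of $Y$ as $r_0,\dots,r_{n-1}$, starting from the bottom. Their density with respect to $\prod_kr_kdr_k$ is proportional to $h(r)\prod_kr_k^{2k}$. Its symmetrization is the density just found. So the unordered moduli of the eigenvalues have the law of $\{r_k\}$. For Ginibre matrices this is Kostlan's theorem [20].

**The joint law.** Write $Y_2=Q_2R_2$ and $Y_1Q_2=Q_1R_1$. Given $s$, the matrices $R_1,R_2$ are independent and identically distributed, and $r$ is the product of their diagonals. For either diagonal $\rho$ and imaginary $p_k$, the Gelfand–Naimark formula [10] states that
$$\mathbb E\Big[\prod_k\rho_k^{2p_k}\,\Big|\,s\Big]=n^{\sum p_k}\,\frac{\Delta(\{k\})}{\Delta(\{k+p_k\})}\,\frac{\det[t_i^{\,k+p_k}]}{\det[t_i^{\,k}]}.$$

We square this and average over $t$. The denominator cancels the weight $\Delta(t)^2$, and Andréief's identity produces $\det[1/(j+k+1+p_j+p_k)]$. Cauchy's determinant formula then cancels the remaining Vandermonde factors:
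$$\mathbb E\prod_kr_k^{2p_k}=n^{2\sum p_k}\prod_{j,k=0}^{n-1}\frac{j+k+1}{j+k+1+p_j+p_k}.\tag{D1}$$
Hence, jointly in law,
$$r_k^2=n^2\exp\Big(-\sum_{j<n}\frac{E_{jk}+E_{kj}}{j+k+1}\Big).$$

The variances in each sum are summable, so the limits (8) exist almost surely and $r_k^2\to g_kg_k'$. The same representation gives $\mathbb E\,r_k^{-2}\le6/k^2$ for $1\le k<n$. The expected number of points with index above $m$ in a bounded set is therefore $O(1/m)$, uniformly in $n$. This proves the first assertion of Theorem 3.

**The counting function.** Put $l=k+\frac12$. Keeping a single $p_k=p$ in (D1) and letting $n\to\infty$ gives
$$\mathbb E(g_kg_k')^p=\Big(\frac{\Gamma(k+1+p)}{k!}\Big)^2\Big[1+\frac{p^2}{4l(l+p)}\Big].$$
The squared factor is the $p$th moment of the density $\pi_k(u)=2u^kK_0(2\sqrt u)/k!^2$. Its quotient by $4l(l+p)$ equals $\int_0^\infty u^{p-1}\psi_k(u)\,du$, where, with $w=2\sqrt u$,
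$$\psi_k(u)=\frac{u^l}{4l}\int_u^\infty v^{-l}\pi_k(v)\,dv=\frac{(w/2)^{2k+1}}{(2k+1)\,k!^2}\int_w^\infty K_0(t)\,dt.$$

Multiplication by $p^2$ corresponds to $(u\partial_u)^2$, so
$$\mathbb P(g_kg_k'\le u)=\int_0^u\pi_k(v)\,dv+u\psi_k'(u).$$
Summing the power series over $k$ at $u=r^4$ yields
$$\mathcal N(r)=\int_0^wt\,I_0(t)K_0(t)\,dt+\frac w4\,\frac{d}{dw}\Big[\int_0^wI_0(t)\,dt\int_w^\infty K_0(t)\,dt\Big],$$
which is (9). ∎
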